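\documentclass[10pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Sharp FDI: The Separation Threshold for Feature-based Data Inferability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ji et al.\ showed that noisy copies of binary feature vectors can be traced to
Top-$K$ candidate sets when each target user is far, in Hamming distance, from
all but $K$ of the $n$ training users. We determine how far is enough.
First, for arbitrary training data and arbitrary independent binary noise, we
prove an error bound that does not depend on the number of features. When all
features have the same noise, it shows that giving each group of $K$ users a
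private block of features produces the worst possible error exponent.
Then, we determine the separation that guarantees $(\delta,K)$-inferability of
$m$ targets, for all $m\le n$ and $K\le n/2$, up to an additive term of the order
of its square root. If each feature is preserved with probability $p$ and
$\delta\in(0,1)$ is fixed, the threshold is asymptotically
$2\ln(n/K)/\big((2p-1)\ln\frac{p}{1-p}\big)$. This is more than eight times
smaller than the requirement of Ji et al., and up to two times smaller than that
of the Bhattacharyya union bound.
Finally, we show that inferring the targets jointly does not lower the threshold
when $m\le 1+n/24$.
\end{abstract}

\section{Introduction} \label{intro}

Traffic attribution, linkage attacks and de-anonymization share one structure.
A system stores a feature vector for each of $n$ known users. It later observes
a noisy vector and must name $K$ candidates for the user who produced it.
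Ji, Weng, Wu, He, Beyah and Wang \cite{fdi} called the analysis of such systems
\emph{Feature-based Data Inferability} (FDI) quantification. In their binary
model there are $N$ features, each preserved with probability $p\neq 1/2$.
Their Theorem~1 says that $m$ given targets are all Top-$K$ inferable, with
probability at least $1-N^{-2}$, if each of the corresponding users is at Hamming
distance at least
\begin{equation} \label{e_old}
\frac{16\ln N+8\ln\big(2m(n-K)\big)}{(1-2p)^2}
\end{equation}
from all but $K$ users. The term in $\ln N$ pays for the failure probability.

Two questions remain. What is the smallest separation for which such a guarantee
holds for every dataset? And which datasets are the hardest? The classical
Bhattacharyya bound improves the constant in (\ref{e_old}), and it is the best
earlier bound we know that applies to arbitrary data with arbitrarily many
features. However, it compares users two at a time, and we show that this does
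not in general give the right answer. Our contributions are the following.

\begin{itemize}
\item
We prove an error bound for arbitrary binary data under independent noise, which
may be asymmetric and may vary from feature to feature (Theorem~\ref{t_upper}).
In coding terms, \emph{every} binary code with $M$ words and minimum distance $d$,
of any length, has a randomized decoder on the binary symmetric channel with
maximal error probability at most
\[
e\,M^{\rho}\Big(p^{\frac1{1+\rho}}(1-p)^{\frac{\rho}{1+\rho}}
+p^{\frac{\rho}{1+\rho}}(1-p)^{\frac1{1+\rho}}\Big)^{(1+\rho)d/2},
\qquad 0<\rho\le1 .
\]
The case $\rho=1$ is the Bhattacharyya bound, up to the constant. The exponent
for $\rho<1$ was known for orthogonal codes \cite{gal87}. The new fact is that no
code with the same size and distance has a worse exponent.

\item
We show that, when all features have the same noise and $d$ is even, this bound
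is within a factor $O(d)$ of the worst-case probability of missing a user
(Theorem~\ref{t_tight}).

\item
We determine the separation needed to infer a fraction $\delta$ of $m$ targets,
including its leading constant, uniformly in $n$, $m$ and $K\le n/2$
(Theorem~\ref{t_main}). This is our main result. Its lower bound holds for every
model that treats targets one at a time. If $m\le1+n/24$, it also holds for
models that treat them jointly.

\item
We show that, for a worst-case target, the nearest-neighbor rule of \cite{fdi}
does not attain the threshold (Lemma~\ref{l_pair} and Corollary~\ref{c_naive}).
A finer analysis of that rule therefore could not give our result.
\end{itemize}

Section~\ref{problem} sets up the model and Section~\ref{quantification} contains
the results and proofs. Section~\ref{evaluation} compares the constants.
Section~\ref{discussion} discusses limitations, Section~\ref{related} reviews
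earlier work, and Section~\ref{conclusion} concludes.

\section{Problem Formalization} \label{problem}

\subsection{Motivation Examples}

In network forensics, a feature may record whether a user visited some domain.
In the de-anonymization of ratings \cite{ns}, it may record whether a user rated
some movie. Such data are sparse and strongly dependent across users, and the
number of features can greatly exceed the distance between two users. We
therefore make no distributional assumption on the stored vectors and place no
bound on their length. Only the noise is random.

\subsection{Problem Formalization and Models}

The \emph{training data} $U$ consist of $n$ users. User $u$ has a feature vector
$(u_1,\dots,u_N)\in\{0,1\}^N$, and different users may have equal vectors.
A \emph{target} generated by $u$ is a vector $v\in\{0,1\}^N$ with independent
coordinates, where
\[
\Pr(v_k=1)=a_k \ \text{ if } u_k=0,\qquad \Pr(v_k=1)=b_k \ \text{ if } u_k=1,
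\]
and $a_k,b_k\in(0,1)$. The noise is \emph{homogeneous} if $(a_k,b_k)=(a,b)$ for
all $k$, with $a\ne b$. The \emph{naive model} of \cite{fdi} is the case
$(a,b)=(1-p,p)$. The \emph{target data} consist of $m$ targets, generated
independently by $m$ distinct users.

A \emph{per-target model} maps a target to a candidate set of $K$ users. It may
be randomized, with fresh randomness for each target. The algorithms of
\cite{fdi} are of this kind. A \emph{joint model} sees all $m$ targets before it
returns their $m$ candidate sets. A model may depend on $U$ and on all
parameters, but it is not told which users generated the targets. A target is
\emph{hit} if its user is in its candidate set, and \emph{missed} otherwise.

\begin{defn}
A user $u$ is \emph{$(d,K)$-separated} if at most $K$ users, including $u$, are
at Hamming distance less than $d$ from $u$.
\end{defn}

\begin{defn}
Let the noise be homogeneous, let $\varepsilon\in(0,1)$, and let $\delta\in(0,1]$
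with $\delta m$ an integer. The \emph{separation threshold} $d^*$ is the least
integer $d\geq1$ with the following property. For every $N$ and every $U$ with $n$
users, there is a per-target model under which, for any $m$ distinct
$(d,K)$-separated users, at least $\delta m$ of their targets are hit with
probability at least $1-\varepsilon$. The threshold $d^*_{\rm joint}$ is defined
in the same way with joint models.
\end{defn}

The property is preserved when $d$ increases, and $d^*_{\rm joint}\le d^*$.
Separation is the hypothesis of \cite[Theorem~1]{fdi}, and hitting $\delta m$
targets is what \cite{fdi} calls $(\delta,K)$-inferability. That theorem is
proved by hitting every member of a prescribed set of targets, which is our case
$\delta=1$ applied to that set.

\section{FDI Quantification} \label{quantification}

We begin with what pairwise comparisons give. We then prove the general upper
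bound and a matching lower bound, and combine them.

\subsection{Preliminary}

The size of the problem enters through two nonnegative numbers,
\[
H=\ln\frac nK,\qquad L=\ln\frac{m}{(1-\delta)m+1}.
\]
For $\rho\in[0,1]$ we always write $\alpha=1/(1+\rho)$ and $\beta=1-\alpha$. Define
\[
E_\rho(a,b)=-(1+\rho)\ln\big(a^\alpha b^\beta+(1-a)^\alpha(1-b)^\beta\big),
\qquad c_\rho(a,b)=\min\{E_\rho(a,b),E_\rho(b,a)\}.
\]
Let $D(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. The quotient
$E_\rho(a,b)/\rho$ is the R\'enyi divergence of order $\alpha$. For $a\neq b$ it
extends to a positive smooth function of $\rho\in[0,1]$, equal to $D(a\|b)$ at
$\rho=0$. By Jensen's inequality it never exceeds $D(a\|b)$. The
\emph{weighted distance} between two users is
\[
\Gamma_\rho(u,u')=\sum_{k:\,u_k\ne u'_k}c_\rho(a_k,b_k).
\]
For homogeneous noise it is $c_\rho=c_\rho(a,b)$ times the Hamming distance.

Complementing feature $k$ in $U$ exchanges $a_k$ and $b_k$. Complementing it in
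the targets replaces them by $1-a_k$ and $1-b_k$. Neither operation changes the
distances or the inference problem. So whenever $a_k\ne b_k$ we may assume the
\emph{normal form} $a_k<b_k$, $a_k+b_k\le1$.

The following lemma reduces Top-$K$ inference to Top-$1$ inference. It applies to
both distances.

\begin{lemma} \label{l_color}
Let $d>0$, and consider the users that have at most $K$ users, themselves
included, at distance less than $d$. They can be split into $K$ classes of size
at most $\lceil n/K\rceil$ so that any two users in one class are at distance at
least $d$.
\end{lemma}

{\em Proof}:
Join two of these users if their distance is less than $d$. This graph has
maximum degree at most $K-1$. Apply the Hajnal--Szemer\'edi theorem
(Lemma~\ref{l_tools}(1) in the Appendix).
\hfill $\Box$

Given a Top-$1$ rule for each nonempty class, we run all the rules on the target
and return their outputs, padded to a set of size $K$. A user in one of the
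classes is then missed only if the rule for its own class errs.

\subsection{Warmup: Pairwise Quantification}

In this subsection we use the naive model and put
$B_p=-\ln\big(2\sqrt{p(1-p)}\big)$. Note that $B_p>(1-2p)^2/2$.

\begin{lemma} \label{l_pair}
(1) $d^*\le 1+(L+H+\ln(1/\varepsilon))/B_p$.

(2) Fix $p>1/2$ and $\eta>0$. Let $H\to\infty$ and $1\le d\le(1-\eta)H/B_p$.
There are training data in which all users are $(d,K)$-separated, but the rule
returning the $K$ nearest users misses one of them with probability tending to $1$.
\end{lemma}

{\em Proof}:
(1) Let $P_u$ be the law of a target generated by $u$. If $u$ and $u'$ are at
distance at least $d$, then
\[
P_u\{y:P_{u'}(y)\ge P_u(y)\}\le\sum_y\sqrt{P_u(y)P_{u'}(y)}\le e^{-dB_p}.
\]
Use maximum likelihood in each class of Lemma~\ref{l_color}. A separated user is
missed with probability at most $(\lceil n/K\rceil-1)e^{-dB_p}\le e^{H-dB_p}$.
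By Markov's inequality, there are at least $(1-\delta)m+1$ misses with
probability at most $e^{L+H-dB_p}$.

(2) Let $u$ be the zero vector, and give the other users disjoint blocks of $d$
ones. For a target generated by $u$, the other users are strictly nearer than $u$
independently, each with probability $\Pr(\Bin(d,1-p)>d/2)$. This is
$\Omega(d^{-1/2}e^{-dB_p})$ by Lemma~\ref{l_tools}(3). The number of nearer users
is thus binomial with mean at least $Ke^{\eta H-O(\ln H)}$. It exceeds $K$ with
probability tending to $1$.
\hfill $\Box$

Part (1) is the classical Bhattacharyya argument \cite{gal68}, combined with
Lemma~\ref{l_color}. It already improves (\ref{e_old}), so we take $(L+H)/B_p$ as
the benchmark to beat. Part (2) shows that the nearest-neighbor rule cannot beat
it for a single target.

\subsection{General Quantification: From the Inference Perspective}

We now allow arbitrary $a_k,b_k$. The plan is to start from targets that carry no
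information and to reduce the noise continuously. We show that a moment of the
posterior distribution then decays at a rate given by the separation. The first
step is to choose the path of each feature.

\begin{lemma} \label{l_path}
Let $0<\rho\le1$ and let $(a,b)$ be in normal form. Then
$c_\rho(a,b)=E_\rho(a,b)$. Moreover, there is a continuous path $(a(t),b(t))$,
$0\le t\le1$, such that the intervals $[a(t),b(t)]$ increase from a single point
to $[a,b]$. For all but finitely many $t$, the path is differentiable,
$a(t)<b(t)$, and
\[
\frac{d}{dt}E_\rho(b(t),a(t))\ \ge\ \frac{d}{dt}E_\rho(a(t),b(t))=c_\rho(a,b).
\]
\end{lemma}

{\em Proof}:
Follow the curve $(s,\min\{b,1-s\})$ as $s$ decreases from $\min\{b,1/2\}$ to $a$.
It has at most two pieces.

On the piece $(s,1-s)$, the two quantities $E_\rho$ are equal. They have negative
derivative in $s$ for $s<1/2$, because $s^\alpha(1-s)^\beta+(1-s)^\alpha s^\beta$
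is strictly concave and symmetric about $1/2$.

On the piece $(s,b)$ with $s<b\le 1-s$, put $r=\frac{s}{1-s}$ and
$\theta=\frac{b(1-s)}{s(1-b)}>1$. Differentiation gives
\[
-\partial_sE_\rho(s,b)=\frac{1+\rho}{1-s}\cdot\frac{\alpha(\theta^\beta-1)}{1+r\theta^\beta}>0,
\qquad
-\partial_sE_\rho(b,s)=\frac{1+\rho}{1-s}\cdot\frac{\beta(\theta^\alpha-1)}{1+r\theta^\alpha}.
\]
The condition $s+b\le1$ means that $r\le\theta^{-1/2}$. Since $\alpha\ge\beta$
and $\sinh(x)/x$ increases for $x>0$,
\[
\frac{1+r\theta^\alpha}{1+r\theta^\beta}
\le\frac{1+\theta^{\alpha-1/2}}{1+\theta^{\beta-1/2}}
=\theta^{\frac{\alpha-\beta}2}
\le\theta^{\frac{\alpha-\beta}2}\,
\frac{\beta\sinh(\frac\alpha2\ln\theta)}{\alpha\sinh(\frac\beta2\ln\theta)}
=\frac{\beta(\theta^\alpha-1)}{\alpha(\theta^\beta-1)} .
\]
Hence $-\partial_sE_\rho(b,s)\ge-\partial_sE_\rho(s,b)$.

Both quantities vanish at the start of the curve, so
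$E_\rho(b,a)\ge E_\rho(a,b)$ at its end. Finally, parametrize the curve so that
$E_\rho(a(t),b(t))=tE_\rho(a,b)$.
\hfill $\Box$

The next lemma is the key step. It concerns a single feature with parameters
$(a(t),b(t))$. Write
\[
f_0=(1-a(t))^\alpha,\quad f_1=a(t)^\alpha,\quad g_0=(1-b(t))^\alpha,\quad g_1=b(t)^\alpha .
\]
For real $A_0,A_1$, put $s_y=A_0f_y+A_1g_y$. When $s_0,s_1>0$, define
\[
\Phi=\sum_{y\in\{0,1\}}s_y^{1+\rho},\qquad
J=A_0A_1\sum_{y\in\{0,1\}}f_yg_y\,s_y^{\rho-1}.
\]

\begin{lemma} \label{l_key}
Let $0<\rho<1$. Suppose that at time $t$ the path is differentiable,
$0<a(t)<b(t)<1$, and
\[
0<\kappa\le\min\Big\{\frac d{dt}E_\rho(a(t),b(t)),\ \frac d{dt}E_\rho(b(t),a(t))\Big\}.
\]
Then $-\partial_t\Phi\ge\kappa J$ for all fixed $A_0,A_1\ge0$ that are not both zero.
\end{lemma}

{\em Proof}:
With dots denoting derivatives in $t$, put
\[
F=-\partial_t\Phi-\kappa J
=-(1+\rho)\sum_y(A_0\dot f_y+A_1\dot g_y)s_y^\rho
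-\kappa A_0A_1\sum_yf_yg_ys_y^{\rho-1}.
\]
From now on $t$ is fixed. The function $F$ is homogeneous in $(A_0,A_1)$, so we
may take $(s_0,s_1)=(1,x)$. With $\zeta=f_0g_1-f_1g_0>0$, this means
\[
A_0=\frac{g_1-g_0x}{\zeta},\qquad A_1=\frac{f_0x-f_1}{\zeta}.
\]
Both are nonnegative exactly when $x$ lies between $x_-=f_1/f_0$ and
$x_+=g_1/g_0$. We study $F$ as an analytic function of $x$ on all of $(0,\infty)$.

First, $F$ is a linear combination of the six distinct powers
\[
x^{\rho-1},\quad 1,\quad x^\rho,\quad x,\quad x^{\rho+1},\quad x^2 .
\]
The coefficients of the first and the last are $\kappa f_1^2g_1^2/\zeta^2$ and
$\kappa f_0^2g_0^2/\zeta^2$. Thus $F>0$ near $0$ and near $\infty$. By
Lemma~\ref{l_tools}(2), $F$ has at most five positive zeros, counted with
multiplicity.

Second, suppose that $A_1=0$. Then $\Phi=A_0^{1+\rho}$ at all times and $J=0$, so
$F=0$. Put $z=\sum_yf_y^\rho g_y=\exp(-\alpha E_\rho(b(t),a(t)))$. At $A_1=0$ we
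have $\partial\Phi/\partial A_1=(1+\rho)A_0^\rho z$ and
$\partial J/\partial A_1=A_0^\rho z$. Therefore
\[
\frac{\partial F}{\partial A_0}=0,\qquad
\frac{\partial F}{\partial A_1}=A_0^\rho z\Big(\frac d{dt}E_\rho(b(t),a(t))-\kappa\Big)\ge0 .
\]
Since $A_1$ increases with $x$, we get $F(x_-)=0$ and $F'(x_-)\ge0$. The same
computation at $A_0=0$ gives $F(x_+)=0$ and $F'(x_+)\le0$.

Now suppose that $F(x_*)<0$ for some $x_*\in(x_-,x_+)$. The number of zeros in
$(0,x_*)$, counted with multiplicity, is then odd. If it were one, $x_-$ would be
a simple zero at which $F$ passes from positive to negative values. This
contradicts $F'(x_-)\ge0$, so there are at least three zeros in $(0,x_*)$.
In the same way, $F'(x_+)\le0$ forces at least three zeros in $(x_*,\infty)$.
This gives six zeros, which is impossible.
\hfill $\Box$

The quantity $J$ is useful because it expands into a sum over the pairs of users
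that differ in the feature. Summing over features then produces their distances.

\begin{lemma} \label{l_decay}
Let $0<\rho\le1$, and consider $M$ users whose pairwise weighted distances
$\Gamma_\rho$ are at least $\Gamma$. There is a randomized Top-$1$ rule that
misses each of them with probability at most $eM^\rho e^{-\Gamma/2}$.
\end{lemma}

{\em Proof}:
There are finitely many users and finitely many deterministic rules. By von
Neumann's minimax theorem, it suffices to bound the least average error
probability under each prior $(\mu_1,\dots,\mu_M)$. We may assume that $M\ge2$
and that $\Gamma$ is the minimum weighted distance. By continuity we may assume
that $\rho<1$ and that all $\mu_i>0$. The claim is trivial unless $\Gamma\ge2$.
Discard the features with $a_k=b_k$, which have weight zero and carry no
information. Put the others in normal form and move each along its path from
Lemma~\ref{l_path}.

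Let $P_{i,t}$ be the law of a target of user $i$ at time $t$, and let
$\mathrm{err}(t)$ be the least average error probability. The affine map with
$a_k\mapsto a_k(t)$ and $b_k\mapsto b_k(t)$ has slope in $[0,1]$ and sends $[0,1]$
into itself. Replace each observed bit $y_k$ by a random bit whose mean is the
image of $y_k$ under this map. This turns a target at time $1$ into a target at
time $t$. Hence $\mathrm{err}(t)\ge\mathrm{err}(1)$.

For $y\in\{0,1\}^N$, define
\[
h_i(y)=(\mu_iP_{i,t}(y))^\alpha,\qquad S(y)=\sum_ih_i(y),\qquad
G(t)=\sum_yS(y)^{1+\rho}.
\]
This is the moment that defines Arimoto's conditional entropy \cite{arimoto}.
Since $\sum_{i,y}h_i(y)^{1+\rho}=1$, we have $G\ge1$. At $t=0$ all the laws
coincide, so $G(0)=(\sum_i\mu_i^\alpha)^{1+\rho}\le M^\rho$.

We differentiate $G$ one feature at a time, grouping the users as in \cite{hkmu}.
Fix $k$ and the vector $y_{-k}$ of the other coordinates. For $c\in\{0,1\}$, let
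$A_c$ be the sum of $(\mu_iP_{i,t}(y_{-k}))^\alpha$ over the users whose $k$th
feature is $c$, where $P_{i,t}(y_{-k})$ is the marginal probability. In the
notation of Lemma~\ref{l_key}, $S(y)=s_{y_k}$. Also, $A_0A_1f_{y_k}g_{y_k}$ is the
sum of $h_i(y)h_j(y)$ over the unordered pairs $\{i,j\}$ that differ in feature
$k$. Apply Lemma~\ref{l_key} with $\kappa=c_\rho(a_k,b_k)$, and sum over $y_{-k}$
and $k$. For all but finitely many $t$, we obtain
\begin{equation} \label{e_diss}
-G'(t)\ \ge\ \sum_yS^{\rho-1}\sum_{i<j}\Gamma_\rho(i,j)\,h_ih_j
\ \ge\ \frac\Gamma2\sum_yS^{\rho-1}\Big(S^2-\sum_ih_i^2\Big).
\end{equation}

We bound the last sum in two ways. Since $S^{\rho-1}h_i^2\le h_i^{1+\rho}$, it is
at least $G(t)-1$. As $G$ is continuous, (\ref{e_diss}) gives
\begin{equation} \label{e_gron}
G(t)-1\le M^\rho e^{-\Gamma t/2}.
\end{equation}
Next, let $i^*=i^*(y)$ maximize $h_i(y)$, so that $i^*$ is an optimal guess. Then
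\[
S^{\rho-1}\Big(S^2-\sum_ih_i^2\Big)\ge S^\rho(S-h_{i^*})
\ge\sum_{i\ne i^*}h_i^{1+\rho}=\sum_{i\ne i^*}\mu_iP_{i,t}(y).
\]
The sum of the right side over $y$ is $\mathrm{err}(t)$. So (\ref{e_diss}) also
gives $-G'(t)\ge\frac\Gamma2\mathrm{err}(1)$. Use this on the interval
$[1-2/\Gamma,1]$, and then apply (\ref{e_gron}):
\[
\mathrm{err}(1)\le G(1-2/\Gamma)-G(1)\le G(1-2/\Gamma)-1\le M^\rho e^{1-\Gamma/2}.
\]
\hfill $\Box$

\begin{theorem} \label{t_upper}
Let $U$ and $a_k,b_k\in(0,1)$ be arbitrary. Let $1\le K\le n$, $0<\rho\le1$ and
$\Gamma>0$. There is a per-target model such that every user $u$ with
$|\{u'\in U:\Gamma_\rho(u,u')<\Gamma\}|\le K$ is missed with probability at most
\[
e\,\lceil n/K\rceil^{\rho}\,e^{-\Gamma/2}.
\]
In particular, for homogeneous noise there is a per-target model that misses every
$(d,K)$-separated user with probability at most $2e\cdot e^{\rho H-dc_\rho/2}$.
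\end{theorem}

{\em Proof}:
Apply Lemma~\ref{l_decay} to each class of Lemma~\ref{l_color}. For the last
statement take $\Gamma=dc_\rho$ and use $\lceil n/K\rceil\le2n/K$.
\hfill $\Box$

As in \cite{fdi}, nothing is assumed about the users that are not separated.

\subsection{General Quantification: From the Worst-Case Data Perspective}

In this subsection the noise is homogeneous and in normal form, and $n\ge2K$.
Put $M=\lfloor n/K\rfloor\ge2$. For an integer $w\ge1$, define the training data
$U_w$ as follows. Split the users into $M$ \emph{main groups} of size $K$ and one
remaining group of size less than $K$. Give each group its own block of $w$
features. A user has zeros on the block of its group and ones elsewhere. Users in
different groups are at distance $2w$, so all users are $(2w,K)$-separated.

The \emph{score} of a group for a target is the number of zeros of the target in
that group's block. Put $\sigma=1-a$ and $\tau=1-b$, so that $\sigma>\tau$. The
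scores are independent, with law $\Bin(w,\sigma)$ for the true group and
$\Bin(w,\tau)$ for the others. For a fixed target, the likelihood of a user is an
increasing function of the score of its group. For $\rho\in[0,1]$ let
\[
x_\rho=\frac{\sigma^\alpha\tau^\beta}{\sigma^\alpha\tau^\beta+(1-\sigma)^\alpha(1-\tau)^\beta}.
\]
This decreases continuously from $x_0=\sigma$ to $x_1>\tau$. Direct substitution
and Lemma~\ref{l_path} give
\begin{equation} \label{e_tilt}
D(x_\rho\|\sigma)+\rho D(x_\rho\|\tau)=E_\rho(\sigma,\tau)=E_\rho(a,b)=c_\rho .
\end{equation}
For one target, the usual calculation for orthogonal codes shows that
Theorem~\ref{t_upper} is nearly exact.

\begin{theorem} \label{t_tight}
There is $c=c(a,b)>0$ such that every per-target model misses some user of $U_w$
with probability at least
\[
\frac cw\,\inf_{0<\rho\le1}e^{\rho H-wc_\rho}.
\]
\end{theorem}

{\em Proof}:
Draw the user uniformly from the main groups. The average miss probability is
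minimized by returning a main group of highest score, with ties broken uniformly.
Given that another main group ties with the true one, this rule misses with
probability at least $1/2$.

Let $x\in[x_1,\sigma]$. We use Lemma~\ref{l_tools}(3), the bound $M-1\ge e^H/3$,
and the inequality $1-(1-q)^{j}\ge\frac12\min\{1,jq\}$. They show that the true
group and some other main group both score $\lfloor wx\rfloor$ with probability
\[
\Omega(w^{-1})\;e^{-wD(x\|\sigma)}\min\{1,e^{H-wD(x\|\tau)}\},
\]
uniformly in $x$. Take $x=x_\rho$, with $\rho$ chosen as follows. Let $\rho=0$ if
$wD(x_0\|\tau)\le H$, and $\rho=1$ if $wD(x_1\|\tau)\ge H$. Otherwise let $\rho$
solve $wD(x_\rho\|\tau)=H$. In each case the minimum equals
$e^{\rho(H-wD(x\|\tau))}$, and (\ref{e_tilt}) completes the proof.
\hfill $\Box$

We now turn to many targets. Define
\begin{equation} \label{e_delta}
\Delta=\inf_{0<\rho\le1}\frac{2(L+\rho H)}{c_\rho}.
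\end{equation}
Note that $2H/D(a\|b)\le\Delta\le2(L+H)/c_1$. In particular, $\Delta$ is bounded
away from zero. The next lemma finds a score at which wrong groups often overtake
the true one when $2w$ is slightly below $\Delta$.

\begin{lemma} \label{l_level}
For every $T\ge1$ there is $C_1=C_1(a,b,T)$ with the following property. If
$C_1\le w\le\Delta/2-C_1\sqrt\Delta$, then there is a number $\ell$ such that
$q_1=\Pr(\Bin(w,\sigma)\le\ell)$ and $q_2=\Pr(\Bin(w,\tau)\ge\ell)$ satisfy
\[
e^Lq_1\ge T(1-q_1),\qquad e^{L+H}q_1q_2\ge T .
\]
\end{lemma}

{\em Proof}:
Put $w^*=\Delta/2$, so that $w^*c_\rho\le L+\rho H$ for all $\rho$. We first find
$x\in[x_1,\sigma]$ with
\begin{equation} \label{e_x}
w^*D(x\|\sigma)\le L,\qquad w^*\big(D(x\|\sigma)+D(x\|\tau)\big)\le L+H .
\end{equation}
If $w^*D(x_1\|\sigma)\le L$, then $x=x_1$ works by (\ref{e_tilt}). If $L=0$, then
$x=\sigma$ works, since $c_\rho/\rho\to D(\sigma\|\tau)$ as $\rho\to0$. Otherwise
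choose $\rho\in(0,1)$ with $w^*D(x_\rho\|\sigma)=L$. Then (\ref{e_tilt}) gives
$w^*D(x_\rho\|\tau)\le H$, so $x=x_\rho$ works.

Fix $\lambda\ge3$ with $e^{2\lambda^2}\ge T+1$, and put $\ell=wx+3\lambda\sqrt w$.
There are two cases.

If $\sigma-x\le2\lambda/\sqrt w$, then $\ell\ge w\sigma+\lambda\sqrt w$.
Hoeffding's inequality gives $1-q_1\le e^{-2\lambda^2}\le1/(T+1)$.

If $\sigma-x>2\lambda/\sqrt w$, consider the integers
$j\in[wx+\lambda\sqrt w,\,wx+2\lambda\sqrt w]$. There are at least $\sqrt{2w}$ of
them. The function $D(\cdot\|\sigma)$ decreases on $[x,\sigma]$ and has second
derivative at least $4$. So each such $j$ satisfies
$wD(j/w\|\sigma)\le wD(x\|\sigma)-2\lambda^2$. Lemma~\ref{l_tools}(3) gives
$q_1\ge Te^{-wD(x\|\sigma)}\ge Te^{-L}$.

In both cases the first claimed inequality holds, and
$q_1\ge\frac12e^{-wD(x\|\sigma)}$.

For large $w$, the number $\lceil\ell\rceil/w$ lies in $[\tau,(1+\sigma)/2]$,
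where $D(\cdot\|\tau)$ is Lipschitz. Lemma~\ref{l_tools}(3) with
$j=\lceil\ell\rceil$ gives $q_2\ge\exp(-wD(x\|\tau)-C_2\sqrt w)$, where $C_2$
depends only on $a,b,\lambda$. By (\ref{e_x}) and $D(x\|\tau)\ge D(x_1\|\tau)>0$,
\[
e^{L+H}q_1q_2\ge\tfrac12\exp\big((w^*-w)D(x_1\|\tau)-C_2\sqrt w\big).
\]
Since $w^*-w\ge C_1\sqrt w$, this is at least $T$ when $C_1$ is large.
\hfill $\Box$

A joint model can exploit the fact that the targets come from distinct users. We
handle this dependence by a switching argument. Let $\nu=\lceil K/4\rceil$, and
let $s$ be an integer with $1\le s\le1+n/24$. Then
\begin{equation} \label{e_load}
\frac{s-1}{\nu}\le\frac{e^H}{6}<\frac{M+1}6\le\frac{M-1}2 .
\end{equation}
Let $\Omega_s$ be the set of sequences of $s$ distinct users from the main groups
that use at most $\nu$ users of each group. It is nonempty by (\ref{e_load}).

\begin{lemma} \label{l_switch}
Let $T$ and $w$ be as in Lemma~\ref{l_level}. Let $s$ targets be generated by a
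uniformly random $\omega\in\Omega_s$. Fix a set $R$ of $r\ge1$ indices in
$\{1,\dots,s\}$. Under every joint model, the probability that all targets indexed
by $R$ are hit is at most $52e^L/(rT)$.
\end{lemma}

{\em Proof}:
By conditioning on its randomness, we may assume that the model is deterministic.
Call a main group \emph{open} for $j$ if it does not contain $\omega_j$ and
contains fewer than $\nu$ entries of $\omega$. By (\ref{e_load}), more than
$e^H/6$ groups are open for each $j$. Let $Z_j$ be the number of those groups whose
score for target $j$ is at least that of the true group. Put $Z=\sum_{j\in R}Z_j$,
and let $\mathcal A$ be the event that all targets indexed by $R$ are hit. We claim that
\begin{equation} \label{e_switch}
\Ex[Z\,\mathbf 1_{\mathcal A}]\le2 .
\end{equation}

Fix the observed targets $\mathbf y$, and hence the candidate sets. Take $\omega$
for which $\mathcal A$ holds, and $j\in R$ with $Z_j\ge1$. Replace $\omega_j$ by a
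user from its own group or from one of the $Z_j$ groups just counted. We require
the new user to differ from the other entries and to lie outside the $j$th
candidate set. Each of these groups contains at most $\nu-1<K/4$ of the other
entries. So the number of choices is at least
\[
(Z_j+1)\frac{3K}4-K\ \ge\ \frac{KZ_j}2 .
\]
Every resulting sequence $\omega'$ lies in $\Omega_s$ and satisfies
$\Pr(\omega',\mathbf y)\ge\Pr(\omega,\mathbf y)$. It has exactly one miss in $R$,
which identifies $j$. As $\omega_j$ lies in the $j$th candidate set, each
$\omega'$ arises from at most $K$ sequences $\omega$. Summing over $\omega$ and
$\mathbf y$ gives $\frac K2\Ex[Z\mathbf 1_{\mathcal A}]\le K$, which is
(\ref{e_switch}).

Given $\omega$, select $M'=\lceil e^H/6\rceil$ open groups for each $j\in R$. Let
$Y_j$ count those with score at least $\ell$. Let $I_j$ indicate that the true
group has score at most $\ell$. These variables are independent, with
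$Y_j\sim\Bin(M',q_2)$ and $\Ex I_j=q_1$. The sum $W=\sum_{j\in R}I_jY_j$ satisfies
$W\le Z$, and
\[
\Ex W=rq_1M'q_2\ge\frac{rT}{6e^L},\qquad
\frac{\mathrm{Var}\,W}{(\Ex W)^2}\le\frac1{\Ex W}+\frac{1-q_1}{rq_1}
\le\frac{7e^L}{rT}.
\]
By Chebyshev's inequality and (\ref{e_switch}),
\[
\Pr(\mathcal A)\le\Pr\big(W<\tfrac12\Ex W\big)+\frac4{\Ex W}
\le\frac{(28+24)e^L}{rT}.
\]
\hfill $\Box$

\subsection{The Separation Threshold}

We can now prove the main theorem.

\begin{theorem} \label{t_main}
Fix distinct $a,b\in(0,1)$, and fix $\varepsilon\in(0,1)$ and $\delta_0\in(0,1]$.
There is a constant $C$ such that, for all $n\ge2K$, all $1\le m\le n$ and all
$\delta\in[\delta_0,1]$ with $\delta m$ an integer,
\[
|d^*-\Delta|\le C\sqrt\Delta,\qquad\text{where}\quad
\Delta=\inf_{0<\rho\le1}\frac{2}{c_\rho(a,b)}
\Big(\ln\frac{m}{(1-\delta)m+1}+\rho\ln\frac nK\Big).
\]
If $m\le1+n/24$, then also $|d^*_{\rm joint}-\Delta|\le C\sqrt\Delta$.
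\end{theorem}

{\em Proof}:
Assume the normal form. Let $m_0=(1-\delta)m$, and say that a model
\emph{succeeds} if it misses at most $m_0$ targets.

\emph{Upper bound.}
By Markov's inequality, the model of Theorem~\ref{t_upper} fails with probability
at most $2e\cdot e^{L+\rho H-dc_\rho/2}$. Hence, for every $\rho\in(0,1]$,
\[
d^*_{\rm joint}\le d^*\le1+\frac{2(L/\rho+H)}{c_\rho/\rho}+\frac{2\ln(2e/\varepsilon)}{c_\rho}.
\]
Choose $\rho_0$ that attains the infimum in (\ref{e_delta}) to within $1$. Take
$\rho=\max\{\rho_0,\min\{1,\Delta^{-1/2}\}\}$. The function $c_\rho/\rho$ is
Lipschitz and bounded away from zero, and $0\le\rho-\rho_0\le\Delta^{-1/2}$. So the
middle term is at most $(\Delta+1)(1+O(\Delta^{-1/2}))$. The last term is
$O(1/\rho)=O(\sqrt\Delta)$.

\emph{Set-up for the lower bounds.}
By enlarging $C$, we may assume that $\Delta$ exceeds any given constant. Put
\[
\gamma=\frac{1-\varepsilon}{64},\qquad\eta=\frac{\delta_0(1-\varepsilon)}4,\qquad
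T=\frac{52}{\gamma\eta},\qquad r=\lceil\gamma e^L\rceil .
\]
Let $w=\lfloor\Delta/2-C_1\sqrt\Delta\rfloor$, with $C_1$ from Lemma~\ref{l_level}.
Then the bound in Lemma~\ref{l_switch} is at most $\eta$. We have
$r\le\min\{m,1+n/24\}$. Also, either $r=1$ or $r\le2\gamma e^L$. We show that, on
$U_w$, every model of the relevant kind succeeds with probability less than
$1-\varepsilon$ for some choice of users. The threshold then exceeds
$2w=\Delta-O(\sqrt\Delta)$.

\emph{Joint models with $m\le1+n/24$.}
Draw the users uniformly from $\Omega_m$, and independently draw a uniform set $R$
of $r$ indices. Given success, $R$ contains no miss with probability at least
$1-rm_0/m$. This equals $\delta$ if $r=1$, and is at least $1-2\gamma$ otherwise.
In both cases it is at least $\delta_0/2$. By Lemma~\ref{l_switch}, the probability
of success is at most $2\eta/\delta_0<1-\varepsilon$.

\emph{Per-target models with $m\le n$.}
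Apply Lemma~\ref{l_switch} with $s=r$. Each $\omega_j$ is uniform on the users of
the main groups. By the union bound, their average miss probability is at least
$(1-\eta)/r$. They form a fraction at least $1-e^{-H}\ge1/2$ of all users. Let the
targets come from the $m$ users with the largest miss probabilities. The number $X$
of misses is a sum of independent indicators, and
\[
\Ex X\ge m(1-e^{-H})(1-\eta)/r .
\]
If $r\ge2$, then $\Ex X\ge(m_0+1)/(8\gamma)\ge2m_0$. Chebyshev's inequality gives
$\Pr(X\le m_0)\le4/\Ex X\le32\gamma<1-\varepsilon$.

If $r=1$, then $L\le\ln(1/\gamma)$. Since $\Delta\le2(L+H)/c_1$ and $\Delta$ is
large, we have $e^{-H}\le\eta$. The expected number of hits is then at most
$2\eta m$. By Markov's inequality, the probability of success is at most
$2\eta/\delta_0<1-\varepsilon$.
\hfill $\Box$

In the naive model we can say exactly when $\Delta$ is below the pairwise
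benchmark. Put $D_p=(2p-1)\ln\frac p{1-p}$.

\begin{corollary} \label{c_naive}
Consider the naive model, under the assumptions of Theorem~\ref{t_main}.

(1) If $\delta<1$ is fixed, or if $m$ is bounded, then
$d^*=2H/D_p+O(\sqrt H)$.

(2) If $L<H$, then $\Delta<(L+H)/B_p$.

(3) If $L\ge H$, then $\Delta=(L+H)/B_p$.
\end{corollary}

{\em Proof}:
(1) Here $L=O(1)$. We have $\Delta\ge2H/D_p$, and the choice
$\rho=\min\{1,H^{-1/2}\}$ gives $\Delta\le2H/D_p+O(\sqrt H)$.

(2) and (3). Let
$\psi(\alpha)=-\ln(p^\alpha(1-p)^{1-\alpha}+p^{1-\alpha}(1-p)^\alpha)$. Then
\[
\Delta=\inf_{1/2\le\alpha<1}\frac{2(\alpha L+(1-\alpha)H)}{\psi(\alpha)} .
\]
By the AM--GM inequality, $\psi$ attains its maximum $B_p$ at $\alpha=1/2$. If
$L\ge H$, the numerator is also smallest there. If $L<H$, the quotient has negative
derivative at $\alpha=1/2$.
\hfill $\Box$

Thus the separation needed to infer a fixed fraction $\delta<1$ of the targets does
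not grow with $m$, and its leading term does not depend on $\delta$. For $\delta=1$,
we have $\Delta=(L+H)/B_p$ exactly when $mK\ge n$.

\subsection{Discussion: Inferring All Users Jointly}

Some restriction on $m$ is necessary in the statement about $d^*_{\rm joint}$. Take
the naive model with $m=n$, $K=1$ and $\delta=1$, so that $\Delta=2\ln n/B_p$. We use
the cycle bound familiar from database alignment \cite{cmk}. The most likely matching
is wrong only if some cyclic reassignment is at least as likely as the truth. By the
Bhattacharyya bound, this has probability at most $\sum_{j\ge2}(ne^{-dB_p})^j$. Hence
$d^*_{\rm joint}\le\Delta/2+O(1)$ in this case. We have not optimized the constant $24$.

\section{Evaluation} \label{evaluation}

We compare the bounds from their closed forms, in the naive model with $K=1$.
Table~\ref{tab} lists the coefficient of $\ln n$ in the required separation for one
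target, leaving out the term $16\ln N$ of (\ref{e_old}). The last two columns also
apply to any $m$ when $\delta<1$ is fixed. The coefficient from \cite{fdi} doubles when $m=n$.

\begin{table}[ht]
\caption{Coefficient of $\ln n$ in the required separation.} \label{tab}
\centering
\begin{tabular}{c c c c}
\hline
$p$ & Ji et al.: $8/(1-2p)^2$ & Pairwise: $1/B_p$ & Optimal: $2/D_p$ \\
\hline
0.6 & 200.00 & 48.99 & 24.66 \\
0.7 & 50.00 & 11.47 & 5.90 \\
0.8 & 22.22 & 4.48 & 2.40 \\
0.9 & 12.50 & 1.96 & 1.14 \\
\hline
\end{tabular}
\end{table}

With $\xi=2p-1$, we have $D_p=\sum_{j\ge1}2\xi^{2j}/(2j-1)$ and
$2B_p=\sum_{j\ge1}\xi^{2j}/j$. So the gain over \cite{fdi}, which is $4D_p/\xi^2$,
always exceeds $8$. The gain over the pairwise bound, which is $D_p/(2B_p)$, lies
strictly between $1$ and $2$ and tends to $2$ as $p\to1/2$.

\section{Discussion} \label{discussion}

\subsection{Theory versus Practice}

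The threshold is a worst-case statement. Above it, separated users are exposed in
every dataset. Below it, some datasets protect them, while others may not.

The model in Theorem~\ref{t_upper} comes from the minimax theorem, and we do not claim
that it can be computed efficiently. For average performance this step can be
avoided. Returning the $K$ most likely \emph{separated} users minimizes the average
miss probability over the separated users, so it obeys the same bound on average. In
particular, if every user is separated and the users behind the targets are chosen
uniformly, the Top-$K$ algorithm of \cite{fdi} attains the upper bound of
Theorem~\ref{t_main}.

\subsection{Future Work}

Three questions are left open. First, we show that $U_w$ is the worst dataset up to a
factor $O(w)$ in the miss probability, and we do not know whether it is exactly the
worst when $K=1$. Second, we do not determine $d^*_{\rm joint}$ in general for
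$m>1+n/24$. Third, Lemma~\ref{l_key} uses the fact that features take two values.
Larger alphabets, and the real-valued features of \cite[Theorems 2 and 3]{fdi}, need
further ideas.

\section{Related Work} \label{related}

\emph{De-anonymization and Database Alignment.}
Narayanan and Shmatikov \cite{ns} analyzed the de-anonymization of sparse data. The
separation hypothesis and the notion of $(\delta,K)$-inferability are from Ji et al.\
\cite{fdi}. Sharp thresholds are known when the database itself is drawn at random,
for finite alphabets \cite{cmk}, Gaussian features \cite{dck} and several views
\cite{wh}. For deterministic features under Gaussian noise, Collier and Dalalyan
\cite{cd} found minimax separation rates up to constant factors.

\emph{Minimum Distance and Random Noise.}
Tillich and Z\'emor \cite{tz} used the minimum distance of a code to control the
derivative of its error probability with respect to the noise level. Pernice, Sprumont
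and Wootters \cite{psw} and Kougang-Yombi and H\k{a}z{\l}a \cite{kh} derive reliable
decoding from list decodability, and hence up to the Johnson radius. Alrabiah and
Guruswami \cite{ag} bound the error of posterior sampling by noting that a wrong sample
differs from the truth in at least $d$ coordinates. Inequality (\ref{e_diss}) uses
distance in a similar way. For fixed noise, the guarantees that these works draw from
distance need $d$ proportional to $N$, and in that regime they can be stronger than
ours. Our guarantee depends on the number of users instead of $N$.

\emph{Orthogonal Codes.}
For $K=1$, the data $U_w$ form an orthogonal (pulse-position) code. The exponent and
capacity of such codes go back to Gallager \cite{gal87} and Verd\'u \cite{verdu}, and
the parameter $\rho$ is Gallager's \cite{gal68}. Under Gaussian noise, Slepian's lemma
compares a separated family with an orthogonal one, as Addario-Berry et al.\ \cite{abdl}
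did for a testing problem. Lemma~\ref{l_decay} plays that role for binary noise, at the
level of exponents.

\emph{Interpolation of Channels.}
Differentiating an information measure along a family of channels is a standard method
\cite{gsv}. The work closest to ours in technique is that of Hassani, Kudekar, Mondelli
and Urbanke \cite{hkmu}. They differentiate the same Arimoto moment, one coordinate at a
time, along a path from bit flips to erasures. They conclude that, for \emph{linear}
codes, the erasure channel is the worst symmetric channel with a given Bhattacharyya
parameter. We fix the channel and look for the worst code, with no linearity assumption.

\textbf{Remark.}
The moment $G$, the interpolation method and the orthogonal construction are taken from
the work above. To our knowledge, the one-feature inequality of Lemma~\ref{l_key}, the
bound of Theorem~\ref{t_upper} for $\rho<1$, and the threshold of Theorem~\ref{t_main}
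are new.

\section{Conclusion} \label{conclusion}

We replaced the sufficient condition of Ji et al.\ for binary features by a threshold
that is both sufficient and, in the worst case, necessary, up to a lower-order term. The
upper bound rests on an error estimate that holds for all binary data and all independent
binary noise. The lower bound shows that groups of $K$ users with private blocks of
features are asymptotically the hardest to infer.

\appendix
\section*{Three Standard Facts}

\begin{lemma} \label{l_tools}
(1) (Hajnal and Szemer\'edi \cite{hs}.) The vertices of a finite graph of maximum degree
at most $K-1$ can be partitioned into $K$ independent sets whose sizes differ by at most one.

(2) (Descartes' rule for real exponents.) A nonzero linear combination of $j$ distinct
real powers of $x$ has at most $j-1$ zeros in $(0,\infty)$, counted with multiplicity.

(3) For integers $w\ge1$ and $0\le j\le w$, and for $q\in(0,1)$,
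\[
\Pr(\Bin(w,q)=j)\ge(2w)^{-1/2}e^{-wD(j/w\|q)} .
\]
\end{lemma}

Part (2) follows by induction: divide by one of the powers, differentiate, and apply
Rolle's theorem. Part (3) is immediate for $j\in\{0,w\}$. Otherwise it follows from
$\binom wj\ge(8j(1-j/w))^{-1/2}e^{wh(j/w)}$, where $h$ is the binary entropy in nats
\cite[Ch.~10, Lemma~7]{ms}.

\end{document}
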